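# The Price of Frozen Feedback in Learning to Control Continuous-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way of learning to control a linear stochastic differential equation is to apply a linear state feedback and revise it only at geometrically spaced times. The regret bounds known for such policies are polynomial in the dimensions, up to logarithms of time. We show that these logarithms hide an exponential cost. Consider systems with $d$ states, $m$ inputs and nondegenerate noise, and feedback policies that by each large time $T$ have switched gains at most about $\log_\gamma T$ times. At almost every system, we bound the asymptotic coefficient of $\sqrt T$ in the expected regret from below by an explicit hyperbolic sine, which grows like $\gamma^{m/(4d)}$. Given a stabilization set, a new policy attains this bound within a factor $\sqrt2\,\gamma^{3/4}$ in all dimensions. We also determine the exact exponent of $\gamma$ as $\gamma\to\infty$. In this setting, order $(1+m/d)\log T$ switches are therefore necessary and sufficient for a coefficient of the optimal order. Finally, an example shows that on a fixed geometric grid, a uniform bound $\mathrm{poly}(m)\sqrt T\log T$ on the expected regret cannot take effect before a time doubly exponential in $m$.

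**Index Terms:** Ito Process; Regret Lower Bounds; Switching Budget; Exploration vs Exploitation.

## I. Introduction

Linear stochastic differential equations with quadratic costs are basic models for controlling a noisy environment. When the drift is unknown, a popular design works in episodes. The controller selects a model, computes its optimal feedback gain, and keeps that gain until the elapsed time has grown by a factor $\gamma$. Nothing is added to the input, so all exploration comes from the differences between successive gains.

In discrete time, the achievable regret is well understood. With $d$ states and $m$ inputs, Simchowitz and Foster [4] obtain the rate $m\sqrt{dT}$, up to logarithms and system constants, by adding noise to the input. Lower bounds for structured systems are developed in [5], [6]. Poor controllability can make the system constants exponentially large [7].

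In continuous time, Faradonbeh and Faradonbeh [1] randomize the parameter estimates at the times $\gamma^n$ and freeze the feedback in between. Their asymptotic regret bound is $\sqrt T\log T$ times the number of unknown parameters, and they leave lower bounds open. A similar dependence on dimension is obtained for Thompson sampling [2]. Recent work uses injected excitation to dispense with an initial stabilizer [3].

These results suggest that freezing the feedback is harmless. We show that it is costly, and we determine the cost. Theorem 1 gives a lower bound that is exponential in $m/d$. It holds at almost every system, however well conditioned, and allows data-dependent switching times. Theorem 2 gives a second bound with the sharp exponent for large $\gamma$. Under a stabilization assumption like that of [1], Algorithm 1 matches the first bound within a factor $\sqrt2\gamma^{3/4}$ and the second in exponent (Theorem 3). For the value $\gamma=1.2$ used in [1], this factor is below $1.63$. With order $1+m/d$ switches per doubling of time, the algorithm has expected regret of order $m\sqrt{dT}$, without a logarithm. Theorem 4 exhibits the exponential cost at finite horizons. All results concern the expected regret of a single policy that runs without a terminal time.

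Two lines of work are closest to ours. Söderström, Ljung and Gustavsson [8] showed that a system can be identified in closed loop by shifting among regulators, and that this takes at least $1+m/d$ of them. Their rank obstruction is our starting point, but their result is qualitative. For linear bandits with adversarial contexts, Ruan, Yang and Zhou [9] give a nearly tight trade-off between regret and the number of policy switches. Our environment is fixed, and the difficulty comes from the feedback structure. To our knowledge, the corresponding trade-off for linear-quadratic control has not appeared in the literature.

The main technical obstacle is that the poorly explored directions are random and change over time. The expected information matrix, used in van Trees arguments [5], can be well conditioned even when every realization is badly conditioned. We therefore work with the realized posterior and count how quickly the eigenvalues of its precision can cross a given level.

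Section II states the problem, and Section III presents the lower bounds. The policy is in Section IV and the example in Section V. All proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Further, $a\wedge b=\min(a,b)$, $a_+=\max(a,0)$, and $\operatorname{shc}(x)=\sinh(x)/x$. The symbols $O_P,o_P$ denote orders in probability.

## II. Problem Statement

The state $X_t\in\mathbb R^d$ and the input $U_t\in\mathbb R^m$ obey
$$dX_t=(AX_t+BU_t)\,dt+C\,dW_t,\qquad X_0=x_0, \tag{1}$$
where $W$ is a standard Brownian motion and $\theta=[A,B]$ is unknown. The running cost is $c_t=X_t^\top QX_t+U_t^\top RU_t$, with known $Q,R\succ0$. After a linear change of the input, we may and do take $R=I$.

**Assumption 1 (Regularity).** The pair $\theta$ is stabilizable, and $\Omega=CC^\top\succ0$.

This assumption is in force throughout. Let $K_\theta\succ0$ be the stabilizing solution of $A^\top K+KA-KBB^\top K+Q=0$. The optimal gain is $L_\theta=-B^\top K_\theta$, and $D_\theta=A+BL_\theta$ is Hurwitz. The stationary state covariance $\Sigma_\theta$ solves $D_\theta\Sigma+\Sigma D_\theta^\top+\Omega=0$. Apart from its dimensions, the system enters our asymptotic bounds only through
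$$\psi_\theta=\operatorname{tr}(K_\theta\Sigma_\theta K_\theta\Omega). \tag{2}$$
Note that $0<\psi_\theta\le d\,\|K_\theta\|^2\|\Sigma_\theta\|\|\Omega\|$.

Let $X^\star$ and $c^\star$ be the state and cost under $U=L_\theta X$, with the same noise. The regret of a policy $\pi$ is $\mathcal R(T)=\int_0^T(c_t-c_t^\star)\,dt$. We study its coefficient
$$\rho_\pi(\theta)=\limsup_{T\to\infty}\frac{\mathbb E_\theta\mathcal R(T)}{\sqrt T}. \tag{3}$$

Let $\mathcal F_t$ be the filtration generated by the state and an independent random seed.

**Definition 1 (Frozen-feedback policy).** Such a policy applies $U_t=F_nX_t$ for $\tau_n\le t<\tau_{n+1}$. Here $0=\tau_0<\tau_1<\cdots$ are stopping times, possibly infinite from some index on, and $F_n$ is $\mathcal F_{\tau_n}$-measurable. These rules do not depend on $\theta$, and $\tau_n\to\infty$ almost surely under every $\theta\in\mathbb R^{d\times(d+m)}$. The number of switches is $N(T)=\#\{n\ge1:\tau_n\le T\}$.

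The gains need not be bounded or stabilizing. The policy may know $C$ and any set containing $\theta$. Policies that add an external signal to the input are outside this class.

**Definition 2 (Switching budget).** For $\gamma>1$, a policy meets budget $\gamma$ at $\theta$ if
$$\limsup_{T\to\infty}\frac{\mathbb E_\theta N(T)}{\log_\gamma T}\le1. \tag{4}$$

The algorithm of [1] meets budget $\gamma$ everywhere. So does every variant of it with a different estimator or a different randomization.

## III. Regret Lower Bounds for Frozen Feedback

Below, "almost every" refers to Lebesgue measure on $\theta$, with $C,Q,x_0$ fixed. Some exceptional set is unavoidable, since the constant gain $L_{\theta_0}$ has zero regret at $\theta_0$.

**Theorem 1 (Price of freezing).** Let $\pi$ be a frozen-feedback policy and let $\gamma>1$. At almost every $\theta$ at which $\pi$ meets budget $\gamma$,
$$\rho_\pi(\theta)\ge2\sqrt{\psi_\theta}\left[(m\wedge d)+\frac{4d}{\log\gamma}\sinh\left(\frac{(m-d)_+\log\gamma}{4d}\right)\right]. \tag{5}$$
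Without any budget, $\rho_\pi(\theta)\ge2m\sqrt{\psi_\theta}$ for almost every $\theta$.

As $\gamma\downarrow1$, the bracket tends to $m$. For fixed $\gamma$, it grows like $d\,\gamma^{m/(4d)}$. Thus no choice of gains on the schedule of [1] gives expected regret $\mathrm{poly}(d,m)\sqrt{\psi_\theta T}$ on a set of systems of positive measure.

The intuition is as follows. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of the information about $B$ at time $t$. Acquiring $\lambda_i$ costs $\lambda_i$, and the remaining uncertainty costs $\psi_\theta t/\lambda_i$. Every eigenvalue should therefore stay near $\sqrt{\psi_\theta t}$. However, one episode lifts at most $d$ eigenvalues past any level. Lifting them all takes $m/d$ episodes, during which the target grows by a factor of about $\gamma^{m/(2d)}$. Some eigenvalues must then miss the target by the square root of this factor.

When $m\le d$, the bound (5) does not depend on the budget. The next result shows that rare switching is costly in all dimensions. Put
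$$q=1+\lceil m/d\rceil .$$

**Theorem 2 (Rare switching).** Let $\pi$ be a frozen-feedback policy, let $\gamma\ge3$, and let $k\in\{2,\dots,q\}$. At almost every $\theta$ at which $\pi$ meets budget $\gamma$,
$$\rho_\pi(\theta)\ge\big(m-(k-2)d\big)\sqrt{\psi_\theta}\;\frac{\gamma^{k/4}}{360\,k^4\log^2\gamma}. \tag{6}$$

In particular, $\rho_\pi(\theta)=\infty$ at almost every $\theta$ where $\mathbb E_\theta N(T)=o(\log T)$. The exponent improves on Theorem 1 because two episodes in a time window do not help. One is needed as a baseline, since $A$ is unknown. The information from the last episode cannot be used without another switch.

## IV. Cyclic-Probing Policy

We now show that the lower bounds are nearly attained. As in [1], the policy receives a coarse model that suffices for stabilization.

**Assumption 2 (Stabilization set).** A closed Frobenius ball $\mathcal S_0$ of stabilizable pairs is known. It contains $\theta$ in its interior, and $A+BL_{\theta'}$ is Hurwitz for all $\theta'\in\mathcal S_0$.

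By continuity, a sufficiently small ball around any stabilizable pair has this property for all of its interior points.

### A. Construction of the policy

The policy spends its switches in cycles. Each cycle has $r=q-1$ short probing episodes followed by one long episode. Define $m\times d$ matrices $P_j$ by $[P_1,\dots,P_r]=[I_m,0]$, so that $\sum_jP_jP_j^\top=I_m$. The $j$th probe perturbs the inputs selected by $P_j$.

On an episode $I$, the closed-loop matrix is estimated by
$$\widehat D(I)=\Big(\int_I dX_t\,X_t^\top\Big)\Big(I_d+\int_IX_tX_t^\top dt\Big)^{-1}. \tag{7}$$
Comparing the probes with the preceding long episode reveals $B$. The matrix $\Omega$ need not be supplied, because the quadratic variation on the first episode determines it.

> **Algorithm 1: Cyclic-Probing Policy**
>
> Set $\Gamma=\gamma^q$, $\zeta=\Gamma^{-1/2}$, and $y=\sqrt{2/\zeta}$. Draw $\upsilon$ uniformly from $[0,1]$, and put $T_k=\Gamma^{k+\upsilon}$ and $\ell_k=T_k^{3/4}$.
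>
> Let $k_0\ge1$ be the least integer with $\Gamma^{k_0/4}\ge2r/(\Gamma-1)$. Let $\hat\theta_{k_0-1}$ be the center of $\mathcal S_0$, with input matrix $\bar B_{k_0-1}$. Apply its optimal gain until time $T_{k_0}$.
>
> For $k=k_0,k_0+1,\dots$:
>
> 1. Let $\hat L,\hat\Sigma,\hat\psi$ be the values of $L,\Sigma,\psi$ at $\hat\theta_{k-1}$. Let $\widehat D_0$ be (7) on the episode ending at $T_k$. Define $\delta_k>0$ by $\ell_k\delta_k^2=(1-\zeta)\,y\,(\hat\psi T_k)^{1/2}$.
> 2. For $j=1,\dots,r$, apply the gain $\hat L+\delta_kP_j\hat\Sigma^{-1/2}$ for a time $\ell_k$, and let $\widehat D_j$ be (7) on this episode.
> 3. Set $\tilde B_k=\delta_k^{-1}\sum_{j=1}^r(\widehat D_j-\widehat D_0)\hat\Sigma^{1/2}P_j^\top$ and $\bar B_k=\zeta\bar B_{k-1}+(1-\zeta)\tilde B_k$.
> 4. Let $\hat\theta_k$ be the projection of $[\widehat D_0-\bar B_k\hat L,\ \bar B_k]$ onto $\mathcal S_0$. Apply $L_{\hat\theta_k}$ until time $T_{k+1}$.

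The random phase $\upsilon$ ensures that no fixed time always falls at the most expensive point of a cycle.

### B. Regret of the policy and tightness of the bounds

**Theorem 3 (Regret of Algorithm 1).** Under Assumptions 1 and 2, for every $\gamma>1$, Algorithm 1 satisfies $N(T)\le\log_\gamma T$ for all $T\ge1$, and
$$\rho_\pi(\theta)\le2\sqrt2\,m\sqrt{\psi_\theta}\;\operatorname{shc}\Big(\frac{q\log\gamma}{4}\Big). \tag{8}$$

**Corollary 1 (Trade-off between switches and regret).**

(i) The right side of (8) is at most $\sqrt2\,\gamma^{3/4}$ times that of (5), for all $d,m,\gamma,\theta$.

(ii) For fixed dimensions and $\gamma\to\infty$, the right sides of (8) and of (6) with $k=q$ are both $\sqrt{\psi_\theta}\,\gamma^{q/4+o(1)}$.

(iii) Let $\kappa\ge3$. Under Assumption 2, the bound $\rho_\pi(\theta)\le\kappa m\sqrt{\psi_\theta}$ is attained with $N(T)\le q\log T/\log\kappa$. Conversely, for a universal $c_0>0$, every frozen-feedback policy satisfies
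$$\limsup_{T\to\infty}\frac{\mathbb E_\theta N(T)}{\log T}\ge\frac{c_0\,q}{\log\kappa}$$
at almost every $\theta$ where it attains this bound.

For example, take one state and sixty inputs. With the doubling schedule, (5) exceeds $1.5\times10^5\sqrt{\psi_\theta}$. Algorithm 1 with $\Gamma=3$ has a coefficient below $180\sqrt{\psi_\theta}$, although it re-estimates the model only when time triples. The exponential cost thus comes from using too few distinct gains, and infrequent estimation alone does not cause it.

## V. An Example at Finite Horizons

An asymptotic bound containing $\log T$ eventually absorbs any constant. We now show how long this takes. Consider
$$dX_t=(-X_t+b^\top U_t)\,dt+dW_t,\qquad X_0=0,\qquad b\in\mathbb R^m,\quad\|b\|\le\tfrac14,$$
with $Q=1$ and $R=I$. These systems are open-loop stable, and the optimal gain of each one stabilizes all the others. For fixed $\gamma$, the constant displayed in [1, Theorem 4] is $O(m)$ on this family.

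**Theorem 4 (Finite horizons).** There are universal constants $c_1,c_2>0$ with the following property. Suppose that $\gamma^{(m-1)/2}\ge m$, and let a frozen-feedback policy switch only at the times $\gamma^n$. For every $t=\gamma^n\ge c_2m^2$, there exist $b$ in the above family and $T\in\{t+1,\ \gamma^{m-1}t+1\}$ such that
$$\mathbb E_b\mathcal R(T)\ge c_1\gamma^{(m-1)/4}\sqrt T. \tag{9}$$

Suppose such a policy has $\mathbb E_b\mathcal R(T)\le\omega\sqrt T\log T$ for all $b$ in the family and all $T\ge T_0$. Applying (9) at the first grid point beyond $\max(T_0,c_2m^2)$ gives
$$\omega\,\log\big(1+\gamma^m\max(T_0,c_2m^2)\big)\ge c_1\gamma^{(m-1)/4}.$$
For fixed $\gamma$ and polynomial $\omega$, the time $T_0$ must therefore be doubly exponential in $m$. This does not contradict [1], whose bound is pathwise and asymptotic. It shows that the same dependence on dimension cannot hold uniformly in expectation from any earlier time on.

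## VI. Concluding Remarks

For frozen feedback, the linear dependence of regret on the number of inputs is replaced by a hyperbolic sine. The remedy is to switch about $1+m/d$ times as often, so that $\log\gamma$ is of order $d/(d+m)$.

We have not determined the exact coefficient: a factor $\sqrt2$ remains between our bounds even as $\gamma\downarrow1$. Also, Theorem 3 is asymptotic, and its switches are clustered rather than placed on the grid $\gamma^n$. Finite-time upper bounds and controllers with internal states are natural next questions.

## Appendix A: Proof of Theorem 1 (Price of freezing)

Throughout the appendices, put
$$\alpha_t=\int_0^t\|U_s-L_\theta X_s\|^2ds .$$
Lemmas 1–4 are proved in Appendix F. By Lemma 1, $\rho_\pi(\theta)=\limsup_t\mathbb E_\theta\alpha_t/\sqrt t$.

**Reduction to a uniform statement.** Suppose that $S$ is a compact set of stabilizable pairs with positive Lebesgue measure. Suppose also that $c,g,\psi_0,t_0>0$ satisfy
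$$\mathbb E_\theta\alpha_t\le c\sqrt t,\qquad \mathbb E_\theta N(t)\le\frac{\log t}{g},\qquad\psi_\theta\ge\psi_0\qquad(\theta\in S,\ t\ge t_0). \tag{10}$$
Let $\Psi(g)$ be the bracket in (5) with $g$ in place of $\log\gamma$. We will prove that $c\ge2\sqrt{\psi_0}\,\Psi(g)$.

This suffices. Indeed, $\Psi$ is continuous. So any $\theta$ that meets the budget and violates (5) satisfies the inequalities in (10) for some rational $c,g,\psi_0,t_0$ with $g<\log\gamma$ and $c<2\sqrt{\psi_0}\,\Psi(g)$. Each of these countably many quadruples defines a measurable set of parameters. If one of the sets had positive measure, it would contain a compact $S$ as above.

**The posterior.** Draw the columns of $\theta$ independently from $\mathcal N(0,\Omega)$. Let $\mathbb P$ be the joint law of the parameter and the data, and put $\mathbb P_S=\mathbb P(\cdot\mid\theta\in S)$. With $Y_t=(X_t^\top,U_t^\top)^\top$, let
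$$V_t=I+\int_0^tY_sY_s^\top ds .$$
In terms of the blocks of $V_t$, define
$$H_t=V_{xx},\qquad\bar F_t=V_{ux}V_{xx}^{-1},\qquad J_t=V_{uu}-V_{ux}V_{xx}^{-1}V_{xu}.$$
Completing the square gives, for every $m\times d$ matrix $F$,
$$[-F,I]\,V_t\,[-F,I]^\top=J_t+(F-\bar F_t)H_t(F-\bar F_t)^\top. \tag{11}$$
Taking traces at $F=L_\theta$ yields
$$\alpha_t+m+\|L_\theta\|_F^2=\operatorname{tr}J_t+\|(\bar F_t-L_\theta)H_t^{1/2}\|_F^2. \tag{12}$$

Fix $\epsilon>0$ and $\Gamma\ge1$. For each $t$, let $\sigma\in[t,\Gamma t]$ be a stopping time and let $M$ be an $\mathcal F_\sigma$-measurable $m\times d$ matrix. Put
$$e_t(M)=\sqrt t\,\|(M-L_\theta)\Sigma_\theta^{1/2}\|_F^2,\qquad y_t=\psi_0\operatorname{tr}\big[(J_\sigma/\sqrt t+\epsilon I)^{-1}\big]. \tag{13}$$
Lemma 4 establishes that
$$\lim_{\Lambda\to\infty}\liminf_{t\to\infty}\mathbb E_S\big[(e_t(M)\wedge\Lambda)-y_t\big]\ge0, \tag{14}$$
$$\limsup_{t\to\infty}\mathbb P_S\big(e_t(M)\le\eta y_t\big)\le2\sqrt\eta\qquad(\eta>0). \tag{15}$$

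**Regret in terms of eigenvalues.** By Lemma 1, $H_t/t\to\Sigma_\theta$ in $\mathbb P_S$-probability. The last term in (12) is therefore $(1+o_P(1))\sqrt t\,e_t(\bar F_t)$. Divide (12) by $\sqrt t$, truncate this term at $\Lambda$, and apply (14) with $\sigma=t$. We obtain
$$c\ge\limsup_{t\to\infty}\mathbb E_S\sum_{i=1}^m\Big(x_i+\frac{\psi_0}{x_i+\epsilon}\Big),\qquad x_i=\frac{\lambda_i(J_t)}{\sqrt t}.$$
Each summand equals $2\sqrt{\psi_0}\cosh\log\big((x_i+\epsilon)/\sqrt{\psi_0}\big)-\epsilon$.

Put $h_*=(m-d)_+\,g/(4d)$. Write $t=e^{2s}$ and define
$$u_i(s)=\log\frac{\lambda_i(J_{e^{2s}})}{\sqrt{\psi_0}},\qquad\Phi(s)=\sum_{i=1}^m\cosh\big(h_*\wedge|u_i(s)-s|\big).$$
The function $x\mapsto\cosh(h_*\wedge|\log x|)$ is Lipschitz on $(0,\infty)$. So we may let $\epsilon\downarrow0$ and conclude that
$$c\ge2\sqrt{\psi_0}\,\limsup_{s\to\infty}\mathbb E_S\Phi(s). \tag{16}$$
The budget has not yet been used, and $\Phi\ge m$. This proves the last assertion of the theorem, and also the case $m\le d$. Assume now that $m>d$.

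**Counting level crossings.** On an episode, $Y$ stays in a subspace of dimension $d$. Moreover, $J_t^{-1}$ is a block of $V_t^{-1}$, and inverting two matrices preserves the rank of their difference. Hence, for $t\le t'$,
$$\operatorname{rank}(J_{t'}-J_t)\le\operatorname{rank}(V_{t'}-V_t)\le d\,\big(1+N(t')-N(t)\big). \tag{17}$$

Let $n_+(s,h)=\#\{i:u_i(s)>s+h\}$ and $n_-(s,h)=\#\{i:u_i(s)\le s-h\}$. Then
$$\Phi(s)=m+\int_0^{h_*}\big(n_+(s,h)+n_-(s,h)\big)\sinh h\,dh .$$
The numbers $n_+(s,h)$ and $m-n_-(s+2h,h)$ count eigenvalues above the same level $\sqrt{\psi_0}\,e^{s+h}$, at the times $e^{2s}$ and $e^{2s+4h}$. A symmetric perturbation of rank $j$ changes such a count by at most $j$. So (17) gives
$$n_+(s,h)+n_-(s+2h,h)\ge m-d-d\big(N(e^{2s+4h})-N(e^{2s})\big).$$
Integrate over $0\le s\le z-2h$. Since $N$ is nonnegative and nondecreasing,
$$\int_0^z(n_++n_-)(s,h)\,ds\ge(m-d)(z-2h)-2hd\,N(e^{2z}).$$
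For large $z$, (10) gives $\mathbb E_SN(e^{2z})\le2z/g$. Consequently,
$$\liminf_{z\to\infty}\frac1z\int_0^z\mathbb E_S\Phi(s)\,ds\ \ge\ m+(m-d)\int_0^{h_*}\Big(1-\frac h{h_*}\Big)\sinh h\,dh .$$
The right side equals $d+(m-d)\operatorname{shc}(h_*)=\Psi(g)$. Together with (16), this completes the proof. ∎

## Appendix B: Proof of Theorem 2 (Rare switching)

We use the reduction and notation of Appendix A. Since $\gamma\ge3$, we may take $g>1$ in (10). Put
$$p=m-(k-2)d\ge1,\qquad w=kg,\qquad\Gamma=e^{w-1}>2 .$$
It suffices to prove that $c\ge p\sqrt{\psi_0}\,e^{w/4}/(360k^2w^2)$.

**A window with few switches.** For large $z$,
$$\int_0^{z-\log\Gamma}\mathbb E_S\big[N(\Gamma e^s)-N(e^s)\big]ds\le\frac{z\log\Gamma}{g}.$$
So, along some sequence $t\to\infty$, we have $\mathbb E_S[N(\Gamma t)-N(t)]\le k-1/g+o(1)$. By Markov's inequality, the event
$$\mathcal E_t=\{N(\Gamma t)-N(t)\le k-1\}$$
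has $\mathbb P_S$-probability at least $1/w-o(1)$ along this sequence.

Let $\sigma_0=t$ and $\sigma_j=\tau_{N(t)+j}\wedge\Gamma t$ for $1\le j\le k-1$. Put $\sigma=\sigma_{k-1}$, and let $M_j$ be the gain in force at $\sigma_j$. All the $M_j$ are $\mathcal F_\sigma$-measurable. On $\mathcal E_t$, they include every gain used in $[t,\Gamma t]$.

Take $\epsilon=kwc/p$ and $\eta=(8kw)^{-2}$ in (13) and (15). Consider the following events.

1. $\alpha_{2t}\le4wc\sqrt{2t}$ and $\alpha_{\Gamma t}\le4wc\sqrt{\Gamma t}$.
2. $e_t(M_j)>\eta y_t$ for all $0\le j\le k-1$.
3. $\int_0^{2t}XX^\top ds\preceq3t\Sigma_\theta$, and $\int_IXX^\top ds\succeq|I|\Sigma_\theta/2$ for every interval $I\subset[0,\Gamma t]$ with $|I|\ge t/k$.

Their failure probabilities are at most $1/(2w)$, $1/(4w)+o(1)$, and $o(1)$. These bounds follow from Markov's inequality, (15), and Lemma 1, respectively. For large $t$ in our sequence, all three events therefore occur together with $\mathcal E_t$ with positive probability. Fix such an outcome.

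**Unexplored directions.** Some episode, with gain $M=M_{j_0}$, occupies at least $t/k$ of the interval $[t,2t]$. By event 3,
$$\|(M-L_\theta)\Sigma_\theta^{1/2}\|_F^2\le2k\alpha_{2t}/t .$$
In particular $\|M\|_F=O(1)$, and
$$\int_0^{2t}\|U_s-MX_s\|^2ds\le2\alpha_{2t}+12k\alpha_{2t}\le13k\alpha_{2t}.$$

The gains used in the possibly empty interval $[2t,\sigma)$ are among the $M_j$ with $j_0\le j\le k-2$. At most $k-2$ of them differ from $M$. Hence there are orthonormal $v_1,\dots,v_p\in\mathbb R^m$ with $v_i^\top(U_s-MX_s)=0$ on this interval. By (11) with $F=M$,
$$\sum_{i=1}^pv_i^\top J_\sigma v_i\le p+\|M\|_F^2+13k\alpha_{2t}\le74\,kwc\sqrt t$$
for large $t$. For any $E\succ0$, the Cauchy–Schwarz inequality gives $\operatorname{tr}E^{-1}\ge p^2/\sum_iv_i^\top Ev_i$. Thus
$$y_t\ge\frac{\psi_0p^2}{75\,kwc}.$$

**Their cost.** Some episode occupies at least $(\Gamma-1)t/k\ge\Gamma t/(2k)$ of $[t,\Gamma t]$. Events 1–3 then give
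$$4wc\sqrt{\Gamma t}\ \ge\ \alpha_{\Gamma t}\ \ge\ \frac{\Gamma\sqrt t}{4k}\,\eta y_t\ \ge\ \frac{\Gamma\sqrt t\,\psi_0p^2}{19200\,k^4w^3c}.$$
Therefore $c^2\ge\psi_0p^2e^{(w-1)/2}/(76800\,k^4w^4)$. Since $e^{1/4}\sqrt{76800}<360$, the claim follows. ∎

## Appendix C: Proof of Theorem 3 (Regret of Algorithm 1)

The choice of $k_0$ ensures that probing occupies at most half of each cycle. A cycle contains $q$ switches. So for $T_k\le T<T_{k+1}$ with $k\ge k_0$, we have $N(T)\le qk\le\log_\gamma T$. There are no switches before $T_{k_0}$.

Condition on $\upsilon$. All estimates below are uniform in $\upsilon$. Write $O_*(a)$ for a random matrix whose $L^p$ norm is $O(a)$ for every finite $p$. We drop the subscript $\theta$ from $K,L,\Sigma,\psi$.

**One episode.** All gains are bounded, and $\delta_k\asymp T_k^{-1/8}$. After finitely many cycles, the gains lie in a fixed compact set of gains that stabilize $\theta$. On an episode that starts at time $s$, variation of constants then gives
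$$\|X_{s+u}\|_{L^p}\le C_pe^{-au}\|X_s\|_{L^p}+C_p$$
for some $a>0$. The episode lengths tend to infinity, so $\sup_t\|X_t\|_{L^p}<\infty$.

Let $I$ be an initial segment, of length $\ell$, of such an episode with gain $F$. Put $D=A+BF$, and let $\Sigma^F$ be the stationary covariance under $F$. Define
$$\Xi=\int_IX_tX_t^\top dt,\qquad M=\int_IC\,dW_t\,X_t^\top .$$
The Burkholder–Davis–Gundy inequality gives $M=O_*(\sqrt\ell)$. By Ito's formula, $D\Xi+\Xi D^\top+\ell\Omega+M+M^\top$ is the increment of $XX^\top$ over $I$, which is $O_*(1)$. Inverting the Lyapunov operator yields
$$\Xi=\ell\Sigma^F+O_*(1+\sqrt\ell). \tag{18}$$
In particular, $\Xi\succeq\ell\Sigma^F/2$ except with probability smaller than any power of $1/\ell$. Also $\|(I_d+\Xi)^{-1}\|\le1$ always. Hence $\ell(I_d+\Xi)^{-1}=(\Sigma^F)^{-1}+O_*(\ell^{-1/2})$, and
$$\widehat D(I)-D=(M-D)(I_d+\Xi)^{-1}=\ell^{-1}M(\Sigma^F)^{-1}+O_*(\ell^{-1}). \tag{19}$$

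**Estimating $B$.** Index these objects by $j$ for the $j$th probe of cycle $k$, and by $0$ for the preceding long episode. That episode has length of order $T_k$, so $\widehat D_0-D_0=O_*(T_k^{-1/2})$. Further, $D_j-D_0=\delta_kBP_j\hat\Sigma^{-1/2}$. Since $\sum_jP_jP_j^\top=I_m$, (19) gives
$$\tilde B_k-B=\xi_k+O_*(T_k^{-3/8}),$$
where
$$\xi_k=\frac1{\delta_k\ell_k}\sum_{j=1}^rM_jE_j,\qquad E_j=(\Sigma^{F_j})^{-1}\hat\Sigma^{1/2}P_j^\top .$$
The $\xi_k$ are martingale differences of size $O_*(T_k^{-1/4})$. Unrolling the recursion and using $\zeta^{k-i}=(T_i/T_k)^{1/2}$, we get
$$\bar B_k-B=(1-\zeta)\sum_{i\le k}\zeta^{k-i}\xi_i+O_*(T_k^{-3/8})=O_*(T_k^{-1/4}). \tag{20}$$
Here the finitely many initial cycles are absorbed in the remainder.

The error of the estimate before projection is given by $\Delta_B=\bar B_k-B$ and $\Delta_A=(\widehat D_0-D_0)-\Delta_B\hat L$. It follows that $\hat\theta_k-\theta=O_*(T_k^{-1/4})$, and that the projection is active with probability smaller than any power of $1/T_k$. The same bound for cycle $k-1$ gives $\hat L-L=O_*(T_k^{-1/4})$. Hence $\Delta_A+\Delta_BL=O_*(T_k^{-1/2})$, and Lemma 2 yields
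$$L_{\hat\theta_k}-L=-\Delta_B^\top K+O_*(T_k^{-1/2}). \tag{21}$$

The matrices $\hat\Sigma$ and $\Sigma^{F_j}$ converge to $\Sigma$ in every $L^p$, and $\hat\psi$ converges to $\psi$. So the Ito isometry and (18) give
$$\mathbb E\,\xi_k\xi_k^\top=\Omega\ \mathbb E\,\frac{\sum_j\operatorname{tr}(E_j^\top\Xi_jE_j)}{\delta_k^2\ell_k^2}=\frac{(m+o(1))\,\Omega}{(1-\zeta)\,y\sqrt{\psi T_k}}.$$
By (20) and orthogonality, $\mathbb E\Delta_B\Delta_B^\top=m\Omega/(y\sqrt{\psi T_k})+o(T_k^{-1/2})$. With (2) and (21), this becomes
$$\mathbb E\|(L_{\hat\theta_k}-L)\Sigma^{1/2}\|_F^2=\frac{m\sqrt\psi+o(1)}{y\sqrt{T_k}}. \tag{22}$$

**Adding the costs.** A segment with gain $F$ contributes $\operatorname{tr}\big((F-L)\Xi(F-L)^\top\big)$ to $\alpha$. For the probes, $F_j-L=\delta_k\big(P_j\Sigma^{-1/2}+O_*(T_k^{-1/8})\big)$. By (18), their total expected contribution in cycle $k$ is
$$(1-\zeta)\,y\,m\sqrt{\psi T_k}+o(\sqrt{T_k}).$$
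By (18) and (22), the first $u$ units of time in the long episode contribute
$$\frac{u\,m\sqrt\psi}{y\sqrt{T_k}}+o(\sqrt{T_k})$$
in expectation, uniformly in $u$.

Write $T=xT_k$ with $1\le x<\Gamma$. Sum the two geometric series, using $(\Gamma-1)\zeta/(1-\zeta)=1+1/\zeta$. This gives
$$\frac{\mathbb E[\alpha_T\mid\upsilon]}{m\sqrt{\psi T}}\le\Big(y+\frac1{\zeta y}\Big)x^{-1/2}+\frac{x^{1/2}}y+o(1).$$
For fixed $T$, the variable $\log x$ is uniform on $[0,\log\Gamma]$. Hence $\mathbb Ex^{-1/2}=\zeta\,\mathbb Ex^{1/2}=2(1-\zeta)/\log\Gamma$. Up to $o(1)$, the average of the right side is
$$\frac{2(1-\zeta)}{\log\Gamma}\Big(y+\frac2{\zeta y}\Big)=2\sqrt2\,\operatorname{shc}\Big(\frac{\log\Gamma}4\Big).$$
Lemma 1 now gives (8). ∎

## Appendix D: Proof of Corollary 1 (Trade-off between switches and regret)

We use the fact that $\log\operatorname{shc}$ is increasing and 1-Lipschitz on $[0,\infty)$.

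For (i), put $a=(\log\gamma)/4$ and $x=m/d$. If $x\le1$, the ratio of the bounds is $\sqrt2\operatorname{shc}(2a)\le\sqrt2e^{2a}$. If $x>1$, put $s=\sinh((x-1)a)/a\ge x-1$, so that the bracket in (5) is $d(1+s)$. The identity $\sinh(u+v)=e^v\sinh u+e^{-u}\sinh v$ gives
$$x\operatorname{shc}((x+1)a)\le\frac x{x+1}\,e^{2a}(s+2)\le e^{2a}(s+1).$$
Since $q<x+2$, the ratio is at most $\sqrt2e^{3a}$. Part (ii) is immediate from the formulas.

For sufficiency in (iii), take $\gamma=\kappa^{1/q}$ in Theorem 3. The inequality $2\sqrt2\operatorname{shc}((\log\kappa)/4)\le\kappa$ holds at $\kappa=3$. By the Lipschitz property, it holds for all larger $\kappa$.

For necessity, take $\gamma=\kappa^{1/(c_0q)}$. If $m\ge2d$, then $m/d-1\ge q/4$, and the right side of (5) is at least
$$m\sqrt{\psi_\theta}\,\operatorname{shc}\Big(\frac{\log\kappa}{16c_0}\Big).$$
If $m<2d$, then $q\le3$, and (6) with $k=2$ gives $m\sqrt{\psi_\theta}\,\gamma^{1/2}/(5760\log^2\gamma)$. For a small universal $c_0$, both bounds exceed $\kappa m\sqrt{\psi_\theta}$ for all $\kappa\ge3$. So (4) fails at almost every $\theta$ with $\rho_\pi(\theta)\le\kappa m\sqrt{\psi_\theta}$. ∎

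## Appendix E: Proof of Theorem 4 (Finite horizons)

In this family, $2K+K^2\|b\|^2=1$, $L_b=-Kb$, and $D_b=-\sqrt{1+\|b\|^2}$. Thus
$$K\le\tfrac12,\qquad\|L_b+b/2\|\le\|b\|^3/8,\qquad\tfrac13\le\Sigma_b\le\tfrac12 .$$
Lemma 1 gives $\|X-X^\star\|_{L^2[0,s]}\le\sqrt{\alpha_s}$.

Put $a=\gamma^{(m-1)/4}$, $t'=a^4t$, and $\lambda=a\sqrt t$. The hypotheses imply that
$$mt\le\lambda^2,\qquad\lambda\ge\sqrt{c_2}\,m^{3/2}.$$
Let $c=10^{-8}$. Suppose, for a contradiction, that
$$\mathbb E_b\alpha_s\le ca\sqrt s\qquad\text{for }s\in\{t,t'\}\text{ and all }\|b\|\le\tfrac14. \tag{23}$$

Draw $b\sim\mathcal N(0,I/\lambda)$. By Lemma 3, its posterior at time $t'$ is Gaussian with precision $V=\lambda I+\int_0^{t'}U_sU_s^\top ds$. Let $\bar F=\int_0^{t'}U_sX_s\,ds\big/\int_0^{t'}X_s^2\,ds$. Consider the six events
$$\|b\|^2\le\frac{10m}\lambda,\qquad\alpha_t\le10c\lambda,\qquad\alpha_{t'}\le\frac{10ct'}\lambda,$$
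$$\int_0^t(X^\star_s)^2ds\le5t,\qquad\int_0^{t'}(X^\star_s)^2ds\ge\frac{t'}4,\qquad\|b+2\bar F\|\ge\frac{1}{10\sqrt{\lambda_{\min}(V)}}.$$

The first fails with probability at most $0.1$, and for large $c_2$ it implies $\|b\|\le1/4$. Given any such $b$, each of the next three fails with probability at most $0.1$, by Markov's inequality. So does the fifth for large $c_2$, by Chebyshev's inequality: the integral has mean at least $t'/3-1$ and variance $O(t')$. The sixth fails with probability at most $0.2/\sqrt{2\pi}<0.1$, as one sees by projecting the posterior on a least eigenvector of $V$. Hence all six events occur at some outcome, which we fix.

Only $m-1$ gains are used in $[t,t')$, so some unit vector is orthogonal to all inputs in that period. Therefore $\lambda_{\min}(V)\le\lambda+\|U\|_{L^2[0,t]}^2$. Moreover,
$$\|U\|_{L^2[0,t]}\le\sqrt{\alpha_t}+\frac{\|b\|}2\big(\sqrt{5t}+\sqrt{\alpha_t}\big)\le\frac{3+\sqrt{50}}2\sqrt\lambda .$$
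So $\lambda_{\min}(V)\le36\lambda$. For $c_2\ge10^6$, it follows that
$$\|\bar F-L_b\|\ge\frac1{120\sqrt\lambda}-\frac18\Big(\frac{10m}\lambda\Big)^{3/2}\ge\frac1{250\sqrt\lambda}.$$
Also $\|X\|_{L^2[0,t']}\ge\sqrt{t'}/2-\sqrt{\alpha_{t'}}\ge\sqrt{t'}/4$. By the Cauchy–Schwarz inequality,
$$\alpha_{t'}\ge\|\bar F-L_b\|^2\int_0^{t'}X_s^2\,ds\ge10^{-6}\,\frac{t'}\lambda .$$
This contradicts the third event.

Thus (23) fails for some $b$ and $s$. Lemma 1 with $h=1$ gives $\mathbb E_b\mathcal R(s+1)\ge(1-e^{-2})ca\sqrt s-1/4$. For large $c_2$, this is at least $(c/2)\,a\sqrt{s+1}$. ∎

## Appendix F: Auxiliary Lemmas

The first three lemmas are versions of standard facts. The fourth converts the realized information into a bound on the accuracy of any gain.

### A. Regret and the empirical state covariance

**Lemma 1.** Fix a stabilizable $\theta$, and put $\chi=\|K_\theta\|/\lambda_{\min}(Q)$.

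(a) We have $\|X-X^\star\|_{L^2[0,T]}\le\sqrt{\alpha_T}\,\|B\|\int_0^\infty\|e^{D_\theta s}\|ds$. If $\mathbb E_\theta\alpha_T=o(T)$, then
$$\sup_{s\le T}\Big\|\int_0^sX_uX_u^\top du-s\Sigma_\theta\Big\|=o_P(T).$$

(b) We have $\mathbb E_\theta\mathcal R(T)\le\mathbb E_\theta\alpha_T+O(1)$ and, for every $h>0$,
$$\mathbb E_\theta\mathcal R(T+h)\ge(1-e^{-h/\chi})\,\mathbb E_\theta\alpha_T-\chi\operatorname{tr}(K_\theta\Omega)-x_0^\top K_\theta x_0 .$$
In particular, $\rho_\pi(\theta)=\limsup_T\mathbb E_\theta\alpha_T/\sqrt T$.

*Proof.* Drop the subscript $\theta$. Since
$$X_t-X_t^\star=\int_0^te^{D(t-s)}B(U_s-LX_s)\,ds,$$
Young's convolution inequality gives the first claim. The second follows from it, the Cauchy–Schwarz inequality, and the ergodic theorem for the Ornstein–Uhlenbeck process $X^\star$.

For (b), we may assume that the expected cost over the relevant horizon is finite. Otherwise the lower bound is trivial, and the upper bound is trivial by (a). Ito's formula and the Riccati equation give
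$$f(t):=\mathbb E\int_0^tc_s\,ds-t\operatorname{tr}(K\Omega)-x_0^\top Kx_0=\mathbb E\alpha_t-\mathbb E X_t^\top KX_t .$$
Subtracting the same identity for the optimal policy, we get $\mathbb E\mathcal R(t)=f(t)+\mathbb EX_t^{\star\top}KX_t^\star$. The last term is nonnegative and bounded, which proves the upper bound.

Next, $X_t^\top KX_t\le\chi c_t$. So $\chi f'+f\ge\mathbb E\alpha_t-\chi\operatorname{tr}(K\Omega)$ almost everywhere. Integrate this against $\chi^{-1}e^{-(T+h-t)/\chi}$ over $[0,T+h]$. The lower bound follows because $f(0)=-x_0^\top Kx_0$ and $\alpha$ is nonnegative and nondecreasing. Letting $T\to\infty$ and then $h\to\infty$ gives the last claim. ∎

### B. Sensitivity of the optimal gain

The following derivative is also computed in [1]. The directions with $\Delta_A+\Delta_BL_\theta=0$ are the ones used in the lower bound of [4].

**Lemma 2.** The maps $K_\theta,L_\theta,\Sigma_\theta,\psi_\theta$ are smooth on the open set of stabilizable pairs. As $\Delta=[\Delta_A,\Delta_B]\to0$, locally uniformly in $\theta$,
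$$L_{\theta+\Delta}-L_\theta=-\Delta_B^\top K_\theta+O\big(\|\Delta_A+\Delta_BL_\theta\|+\|\Delta\|^2\big).$$

*Proof.* The derivative of the Riccati equation with respect to $K$ is the Lyapunov operator of $D_\theta$, which is invertible. Smoothness follows from the implicit function theorem. With $E=\Delta_A+\Delta_BL_\theta$, the derivative $\dot K$ in the direction $\Delta$ solves
$$D_\theta^\top\dot K+\dot KD_\theta+E^\top K_\theta+K_\theta E=0 .$$
Thus $\dot K=O(\|E\|)$, while $\dot L=-\Delta_B^\top K_\theta-B^\top\dot K$. ∎

### C. The likelihood

**Lemma 3.** For a frozen-feedback policy and a bounded stopping time $\sigma$, the density of $\mathbb P_\theta$ with respect to $\mathbb P_0$ on $\mathcal F_\sigma$ is
$$\exp\Big(\int_0^\sigma(\theta Y_t)^\top\Omega^{-1}dX_t-\frac12\int_0^\sigma(\theta Y_t)^\top\Omega^{-1}\theta Y_t\,dt\Big).$$

*Proof.* Equation (1) has a unique solution, constructed episode by episode. Stop when $\int_0^t\|Y_s\|^2ds$ reaches $n$. Novikov's condition holds for the stopped process, so Girsanov's theorem gives the formula up to that time. A bounded interval contains finitely many episodes, so these stopping times tend to infinity under both laws. Now let $n\to\infty$. ∎

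### D. Posterior uncertainty about the optimal gain

**Lemma 4.** In the setting of Appendix A, the first and third inequalities in (10) imply (14) and (15).

*Proof.* **An extra observation.** Put
$$\lambda=\frac{\epsilon\sqrt t}{2+\max_{\theta'\in S}\|L_{\theta'}\|^2}.$$
Enlarge $\mathcal F_\sigma$ to $\mathcal G_t$ by revealing $\theta+\lambda^{-1/2}\Omega^{1/2}Z'$, where $Z'$ is an independent standard Gaussian matrix. Let $V'=V_\sigma+\lambda I$, and define $H',\bar F',J'$ from $V'$ as in Appendix A. By Lemma 3 and Bayes' formula, the posterior mean $\hat\theta$ satisfies
$$\Delta:=\theta-\hat\theta=\Omega^{1/2}Z\,(V')^{-1/2},$$
where, under $\mathbb P$, the matrix $Z$ is standard Gaussian and independent of $\mathcal G_t$. In particular, $\Delta=O_P(t^{-1/4})$.

The event $E_t=\{\operatorname{dist}(\hat\theta,S)\le t^{-1/8}\}$ belongs to $\mathcal G_t$. Because $S$ is closed, $\mathbb P(E_t\,\triangle\,\{\theta\in S\})\to0$. Hence the total variation distance between $\mathbb P(\cdot\mid E_t)$ and $\mathbb P_S$ tends to zero. On $E_t$, for large $t$, the estimate $\hat\theta$ lies in a fixed compact set of stabilizable pairs.

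**Linearization.** Work under $\mathbb P_S$. Lemma 1 shows that $H_\sigma^{-1}$ and $(H')^{-1}$ are $O_P(1/t)$. Also $\alpha_\sigma\le\alpha_{\Gamma t}=O_P(\sqrt t)$. Applying (11) with $F=L_\theta$ to both $V_\sigma$ and $V'$ gives
$$\bar F_\sigma-L_\theta=O_P(t^{-1/4}),\qquad\bar F'-L_\theta=O_P(t^{-1/4}),\qquad\operatorname{tr}J_\sigma=O_P(\sqrt t).$$
In particular, $y_t$ is bounded and $1/y_t=O_P(1)$.

Block multiplication shows that $[I,\bar F'^\top](V')^{-1}[I,\bar F'^\top]^\top=(H')^{-1}$. So $\Delta_A+\Delta_B\bar F'=O_P(t^{-1/2})$, and therefore $\Delta_A+\Delta_BL_\theta=O_P(t^{-1/2})$. By Lemma 2,
$$L_{\hat\theta}-L_\theta=\Delta_B^\top K_\theta+O_P(t^{-1/2}).$$
On $E_t$, define
$$\mu_t=t^{1/4}(M-L_{\hat\theta})\Sigma_{\hat\theta}^{1/2},\qquad G_t=t^{1/4}\Delta_B^\top K_{\hat\theta}\Sigma_{\hat\theta}^{1/2},$$
and set both to zero elsewhere. We have shown that
$$e_t(M)^{1/2}=(1+o_P(1))\,\|\mu_t+G_t\|_F+o_P(1). \tag{24}$$

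Under $\mathbb P$, given $\mathcal G_t$, the matrix $\mu_t$ is fixed and $G_t$ is a centered Gaussian. The lower right block of $(V')^{-1}$ is $(J')^{-1}$. So on $E_t$,
$$v_t:=\mathbb E\big[\|G_t\|_F^2\mid\mathcal G_t\big]=\sqrt t\,\psi_{\hat\theta}\operatorname{tr}\big[(J')^{-1}\big].$$
This is bounded by a constant, because $J'\succeq\lambda I$. Applying (11) to $V'$ with $F=\bar F_\sigma$ gives $J'\preceq J_\sigma+\lambda(I+\bar F_\sigma\bar F_\sigma^\top)$. With $\mathbb P_S$-probability tending to one, this is at most $J_\sigma+\epsilon\sqrt t\,I$. Thus
$$v_t\ge y_t-o_P(1). \tag{25}$$

**Two Gaussian inequalities.** Let $G$ be a centered Gaussian vector with $\mathbb E\|G\|^2=v>0$, and let $\mu$ be fixed. The parallelogram law gives
$$(\|\mu+G\|^2\wedge\Lambda)+(\|\mu-G\|^2\wedge\Lambda)\ge(2\|G\|^2)\wedge\Lambda .$$
By the symmetry of $G$ and the bound $\mathbb E\|G\|^4\le3v^2$,
$$\mathbb E\big[\|\mu+G\|^2\wedge\Lambda\big]\ge v-6v^2/\Lambda. \tag{26}$$
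Diagonalizing the covariance gives $\mathbb Ee^{-s\|\mu+G\|^2}\le(1+2sv)^{-1/2}$ for $s>0$. Markov's inequality with $s=1/(2\eta v)$ then yields the standard small-ball bound
$$\mathbb P\big(\|\mu+G\|^2\le\eta v\big)\le\sqrt{e\eta}. \tag{27}$$

Apply (26) and (27) conditionally on $\mathcal G_t$, and average under $\mathbb P(\cdot\mid E_t)$. The integrands are bounded, so the resulting inequalities hold under $\mathbb P_S$ up to $o(1)$. Now (24), (25) and (26) give (14). Since $1/y_t=O_P(1)$ and $\sqrt e<2$, (24), (25) and (27) give (15). ∎

## References

[1] M. K. S. Faradonbeh and M. S. S. Faradonbeh, "Reinforcement learning policies in continuous-time linear systems," arXiv:2109.07630.

[2] M. K. S. Faradonbeh, S. Shirani, and M. Bayati, "Analysis of Thompson sampling for controlling unknown linear diffusion processes," arXiv:2206.09977.

[3] R. Sadeghi Hafshejani and M. K. S. Faradonbeh, "A comprehensive analysis of learning-based control policies for stochastic continuous-time systems," arXiv:2612.02657.

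[4] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," *International Conference on Machine Learning*, 2020. arXiv:2001.09576.

[5] I. Ziemann and H. Sandberg, "On uninformative optimal policies in adaptive LQR with unknown B-matrix," *Learning for Dynamics and Control*, pp. 213–226, 2021.

[6] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063.

[7] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," *Conference on Learning Theory*, 2022. arXiv:2205.14035.

[8] T. Söderström, L. Ljung, and I. Gustavsson, "Identifiability conditions for linear multivariable systems operating under feedback," *IEEE Transactions on Automatic Control*, vol. 21, no. 6, pp. 837–840, 1976.

[9] Y. Ruan, J. Yang, and Y. Zhou, "Linear bandits with limited adaptivity and learning distributional optimal design," arXiv:2007.01980.
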